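# State Masking at Two Receivers Is Uncomputable, Even for a Single Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** One message is sent to one receiver of a finite-alphabet memoryless broadcast channel, and the i.i.d. channel state must be masked from both receivers. The encoder knows the state noncausally, may randomize privately, and shares no key. We prove that, for any fixed Δ, no algorithm given the channel and a rate R can distinguish two cases. In the first, R is achievable with zero leakage rates. In the second, R − Δ is not achievable even if each receiver may learn Δ bits per use. The alphabets are part of the input. Hence the bounds of Dikshtein and Shamai cannot be replaced by computable bounds that agree to within a constant on all channels. We also give an erasure channel whose zero-leakage capacity is zero, although both of their bounds allow an arbitrarily large zero-leakage rate.

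## I. Introduction

We consider a discrete memoryless broadcast channel (BC) whose state is known noncausally to the transmitter and is to be hidden from two receivers. We ask how accurately its rate–leakage region can be described.

For one receiver the answer is complete. Gel'fand and Pinsker [2] found the capacity without masking. Merhav and Shamai [3] added a constraint on $I(S^n;Y^n)/n$ and again obtained a single-letter region. Koyluoglu et al. [4] studied conveying the state to one receiver while hiding it from another.

Dikshtein and Shamai [1] imposed a masking constraint at each of two receivers. They proposed an inner bound based on [5], proved an outer bound, and gave single-letter regions for zero rates and for the scalar Gaussian BC with private messages. The MIMO case is treated in [6].

Their model contains the ordinary BC, which is difficult in itself. Marton's bound is not tight [7], and the characterization in [8] has unbounded auxiliary alphabets. This difficulty disappears when there is only one message. The unmasked capacity is then the Gel'fand–Pinsker formula, so any remaining difficulty is due to masking.

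Capacity is known to be uncomputable for channels with memory [9] and for Gaussian relay networks [10]. The latter paper also surveys recent results for discrete relay and interference channels. The closest work in method is Xiao's proof that quantum capacity is uncomputable [11]. Like ours, it starts from the subgroup tests of [12], [13], certifies fixed points by colors, and recovers permutations from a nearly tight information budget by differentiating in a sampling rate. That construction needs noncommuting outputs, because a classical entropy difference single-letterizes by the Csiszár–Körner identity [14]. Differentiation in a sampling rate goes back to the area theorem [15].

In this work we show that masking at a second receiver makes the classical single-message problem uncomputable, already at zero leakage. We also show that the inner bound of [1] fails when both receivers know the code.

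## II. Notations and Problem Formulation

Logarithms are binary, and $h$ is the binary entropy function. For $V$ in a set of size $2^k$, define the *deficiency*
$$D(V|W)=k-H(V|W).$$
If $k$ is determined by $W$, we use its expectation.

Deficiency obeys the chain rule. It does not decrease when a component or a conditioning variable is added, and is therefore superadditive. A surjective linear map does not increase it. Also,
$$D(V|W,W')\le D(V|W)+H(W'|W).\tag{1}$$
Let $\tilde V^n$ be obtained by erasing each $V_i$ independently with probability $\lambda$. The chain rule shows that the unerased symbols, given the erasure pattern, satisfy
$$D(\tilde V^n|M)\le(1-\lambda)D(V^n|M).\tag{2}$$

A *channel* is a pair $(P_S,P_{Y_1Y_2|XS})$ with finite alphabets and rational probabilities. The states are i.i.d., and there is no cost constraint. An encoder maps a uniform message $M$, the states $S^n$ and private randomness to $X^n$. Local randomization is also used in the achievability proofs of [1]. Receiver 1 estimates $M$ from $Y_1^n$. Both receivers know the code, and there is no shared key.

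**Definition 1.** A triple $(R,E_1,E_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code of rate $R$ has error probability at most $\epsilon$ and
$$I(S^n;Y_k^n)\le n(E_k+\epsilon),\qquad k=1,2.$$

**Definition 2.** The region $\mathcal R$ is the closure of the set of achievable triples. The *zero-leakage capacity* is $\sup\{R:(R,0,0)\in\mathcal R\}$, taken as zero if this set is empty.

Thus $\mathcal R$ is the section $R_0=R_2=0$ of the region in [1]. Lowering $R$ preserves achievability, since surplus message bits can be drawn privately.

## III. Main Results

We begin with the existing bounds. In Propositions 1 and 2 of [1], take the auxiliaries $W,V$ constant and $U=X$ uniform and independent of $S$. For the following channel, both bounds then contain $(k/2,0,0)$.

**Proposition 1.** Let $X\in\mathbb F_2^k$ and let $S$ be uniform on $\mathbb F_2^k$. Let $Y_1$ be $X$ erased with probability $1/2$, and let $Y_2=X+S$. Every triple in $\mathcal R$ satisfies $R\le E_2$.

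*Proof.* We have $D(X^n)\le D(X^n|Y_2^n)=I(S^n;Y_2^n)$. By Fano's inequality, (2) and (1),
$$nR-o(n)\le D(Y_1^n|M)\le\tfrac12D(X^n|M)\le\tfrac12\bigl(nR+I(S^n;Y_2^n)\bigr).\qquad\blacksquare$$

So the outer bound of [1] is loose by an unbounded amount, and its inner bound is not valid in general. The proof of that inner bound treats the codeword of receiver 1 as memoryless at receiver 2, which need not hold for a known codebook.

Our main result is that no computable repair can close the gap.

**Theorem 1.** Fix an integer $\Delta\ge1$. Consider inputs consisting of a channel and an integer rate $R>\Delta$ that is achievable without masking. No algorithm does both of the following:

1. it runs forever whenever $(R,0,0)\in\mathcal R$;
2. it halts whenever $(R-\Delta,\Delta,\Delta)\notin\mathcal R$.

In particular, no algorithm distinguishes these two cases.

Section V computes a channel $\mathcal N_\theta$ from a Turing machine and a small rational $\theta>0$. Rate 1 is always achievable on it without masking. The theorem rests on the next two propositions. Their proofs are outlined in Section IV and given in Appendices B and C.

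**Proposition 2.** If the machine halts, then $(1,0,0)\in\mathcal R(\mathcal N_\theta)$ for every admissible $\theta$.

**Proposition 3.** If the machine does not halt, then $(1,0,0)\notin\mathcal R(\mathcal N_\theta)$ for all sufficiently small $\theta$.

*Proof of Theorem 1.* The product of $N$ independent copies of a channel has region $N\mathcal R$. Run the supposed algorithm in parallel on all inputs $(\mathcal N_\theta^{\otimes N},N)$ with $N>\Delta$.

If the machine halts, no run stops, by Proposition 2. Otherwise, Proposition 3 and closedness give $\theta$ and $\delta>0$ with $(1-\delta,\delta,\delta)\notin\mathcal R(\mathcal N_\theta)$. The runs with this $\theta$ and $N\ge\Delta/\delta$ then stop. We would thus recognize the nonhalting machines, which is impossible. ∎

Call a region *finite-letter* if it is a union, over input and auxiliary distributions, of sets defined by finitely many non-strict rational linear inequalities in $(R,E_1,E_2)$ and entropies. The number of channel uses, the auxiliary alphabets and the inequalities may be any computable functions of the channel.

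**Corollary 1.** Over the class of all channels:

1. No algorithm approximates the zero-leakage capacity to within a fixed additive constant.
2. No algorithm approximates the least $E_1+E_2$ at a given rate, even to within a fixed factor plus a fixed additive constant.
3. No finite-letter region stays within a fixed Hausdorff distance of $\mathcal R$.

*Proof.* Either approximation would distinguish the two cases of Theorem 1 for large $\Delta$.

For the third claim, suppose the distance in the maximum norm is at most an integer $a$. Consider the statement that the region has no point within distance $a$ of $(R,0,0)$. It says that the largest violation of the inequalities is positive throughout a product of simplices and a box. This violation is a computable continuous function, so the statement can be verified in finite time whenever it is true. For $\Delta>2a$, it is false in the first case of Theorem 1 and true in the second. ∎

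## IV. Proofs Outline

### A. Direct Part

An input letter contains several *ports*, each an even-weight word of $L$ bits. Receiver 1 occasionally sees one bit of a port. Receiver 2 occasionally sees a whole port, added to the state.

The encoder pairs ports at different times and places message symbols in their differences. A pair is informative to receiver 1 in $L$ ways, whereas a whole port has only $L-1$ bits. This gives receiver 1 a small advantage, which pays for the erasures on a binary link.

Masking at receiver 1 forbids certain patterns in the pairing. If the machine halts, all ports can be paired without a forbidden pattern.

### B. Converse

We interpolate between the observations of the two receivers. Along the interpolation, only nearly known ports contribute appreciably to the advantage. Masking limits their number to about the number of wholly observed ports.

A code of rate 1 must nearly attain this limit. We deduce that almost every port nearly equals another port, up to a shift and a permutation of coordinates. The resulting pairing has few forbidden patterns, which is impossible if the machine does not halt.

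## V. A State-Dependent Parity BC

### A. Wirings

Fix a finite set of labels and a set of $p$ port names. The names are the generators of a free group and their inverses. Each of $n$ *sites* has one port of each name. A *wiring* labels the sites and matches some of the ports, never within a site.

A *rule* of length $\ell\ge1$ is a sequence
$$\nu=(\tau_0,\alpha_1,\beta_1,\tau_1,\dots,\alpha_\ell,\beta_\ell,\tau_\ell),\qquad \beta_j\ne\alpha_{j+1}.$$
It *occurs* at distinct sites $i_0,\dots,i_\ell$ if each $i_j$ has label $\tau_j$ and port $\alpha_j$ of $i_{j-1}$ is matched to port $\beta_j$ of $i_j$.

The *defects* of a wiring are its unmatched ports and its occurrences of rules. A wiring is *perfect* if it has no defects and every edge joins mutually inverse names.

**Lemma 1.** From a Turing machine one can compute names, labels and a finite nonempty list of rules with the following properties. If the machine halts, a perfect wiring exists. Otherwise, for some $\epsilon_0>0$, every wiring on $n$ sites has at least $\epsilon_0n$ defects.

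The proof is in Appendix A. Let $\rho$ be the largest length of a rule. Give the edges $(\nu,j)$ of all rules distinct odd integers $d(\nu,j)\ge3$. Choose $c\ge16$ larger than all of them, and put $L=2c+1$.

### B. The Channel

Let $\mathcal A\subset\mathbb F_2^L$ be the set of even-weight words, so $|\mathcal A|=2^{2c}$. Write $\chi_J(a)=\sum_{k\in J}a_k$. Define $\Pi_\alpha:\mathcal A\to\mathbb F_2^c$ by
$$\Pi_\alpha(a)=\begin{cases}(a_k+a_{k+1})_{k=1}^{c},&\alpha\text{ a generator},\\(a_k+a_{k+1})_{k=c+1}^{2c},&\alpha\text{ an inverse generator}.\end{cases}$$
Set
$$q=\theta^{\rho+2},\qquad q'=(1+\theta)q,\qquad \mu=1-\theta-pLq,$$
$$\lambda=\tfrac p2\bigl(Lq^2-2cq'^2\bigr)=\tfrac p2q^2\bigl(1-O(\theta)\bigr).\tag{3}$$
Call $\theta$ *admissible* if $\mu,\lambda,pq'\in(0,1)$. All sufficiently small $\theta$ are admissible.

The input is $X=(T,(A^\alpha)_\alpha,V)$, where $T$ is a label, $A^\alpha\in\mathcal A$, and $V$ is a bit. The channel forms $O\in\mathbb F_2$, $C\in\mathbb F_2^{pc}$ and $B\in\mathcal A$ using two independent random modes. Any part of $O,C,B$ not specified below is fresh uniform noise.

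The first mode $\Theta_1$ is one of the following.

* **Bit mode** $(\alpha,k)$, with probability $q$ each. Here $O=A^\alpha_k$.
* **Main mode**, with probability $\mu$. Here $C=(\Pi_\alpha(A^\alpha))_\alpha$.
* **Test mode** $(\nu,j,J,J')$, where $0\le j\le\ell$, $|J|=d(\nu,j)$ and $|J'|=d(\nu,j+1)$. If $T=\tau_j$, the first bit of $C$ is $\chi_J(A^{\beta_j})+\chi_{J'}(A^{\alpha_{j+1}})$. We omit $J$ and its term when $j=0$, and $J'$ and its term when $j=\ell$. The test modes are equally likely and have total probability $\theta$.

The second mode $\Theta_2$ equals each name $\alpha$ with probability $q'$, and then $B=A^\alpha$. Otherwise it is idle.

The state $S=(S^{(1)},S^{(2)},S^{(3)})$ is uniform on $\mathbb F_2^{pc}\times\mathbb F_2^{pc}\times(\mathcal A\times\mathbb F_2)$. Let $K$ be uniform on $\{1,2\}$, and let $\tilde V$ be $V$ erased with probability $\lambda$. The outputs are
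$$Y_1=\bigl(\Theta_1,O,\tilde V,K,C+S^{(K)}\bigr),\qquad Y_2=\bigl(\Theta_2,(B,V)+S^{(3)}\bigr).$$
The modes, $K$ and the erasures are channel noise, unknown to the encoder. Information quantities below are conditioned on them. Uniform inputs give $I(X;Y_1)\ge1-\lambda+pLq>1$, so rate 1 is achievable without masking.

## VI. Conclusions

The bounds of [1] cannot be improved to a computable characterization, or even to a computable constant-gap approximation, valid for all finite channels. This holds with one message and zero leakage, although the one-receiver problem is single-letter.

The encoder in Proposition 2 ignores the state, so Theorem 1 also holds with causal state information or with none. Our alphabets grow with the instance. We do not settle the case of fixed alphabets, or whether positivity of the zero-leakage capacity is decidable.

## Appendix A: Proof of Lemma 1

We use the following consequence of [12, Theorems 7.3 and 7.4] and [13, Theorem 2.31].

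> From a Turing machine one can compute a finitely generated free group, a radius $\rho\ge1$, and a family $\mathcal G$ of subsets of the ball $\mathcal B$ of radius $\rho$, with the following properties. Call a point $i$ of a finite action *accepted* if $\{g\in\mathcal B:ig=i\}\in\mathcal G$. If the machine halts, some nonempty finite action has all its points accepted. Otherwise, the fraction of rejected points is bounded away from zero over all nonempty finite actions.

Here acceptance means passing every challenge of the subgroup test that has positive probability.

We may assume that in the halting case no generator has a fixed point. To arrange this, add a generator $*$ and replace each old generator $s$ by the word $s*$ in the test. On two copies of the original action, let $*$ swap the copies, and let each old generator act as before and also swap them. The nonhalting property is preserved, because $s\mapsto s*$ turns any action of the new group into an action of the old one.

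A label is a map $\tau:\mathcal B\to\{1,\dots,|\mathcal B|\}$ such that $\{g:\tau(g)=\tau(1)\}\in\mathcal G$. There are two kinds of rules:

1. every $(\tau,\alpha,\beta,\tau')$ with $\beta\ne\alpha^{-1}$, or with $\tau'(g)\ne\tau(\alpha g)$ for some $|g|<\rho$;
2. every rule of length at most $\rho$ with $\tau_0(1)=\tau_\ell(1)$.

Suppose the machine halts. Greedily color an accepted action with $|\mathcal B|$ colors, so that distinct points within distance $\rho$ have different colors. Let $\tau_i(g)$ be the color of $ig$, and match $(i,\alpha)$ with $(i\alpha,\alpha^{-1})$. This wiring is perfect. In particular, an empty label set implies that the machine does not halt. In that case we instead use one label and forbid every edge.

Conversely, take any wiring. Its edges between inverse names define partial injections. Extend them to permutations, obtaining an action.

Suppose no defect involves a site within distance $\rho$ of $i$. The first kind of rule gives $\tau_{ig}(1)=\tau_i(g)$ for all $g\in\mathcal B$, by induction on $|g|$. Thus $ig=i$ implies $\tau_i(g)=\tau_i(1)$. If $\tau_i(g)=\tau_i(1)$ but $ig\ne i$, a shortest path from $i$ to $ig$ would be an occurrence of the second kind. Hence $i$ is accepted.

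Degrees are bounded, so the number of rejected points is at most a constant times the number of defects. ∎

## Appendix B: Proof of Proposition 2

Take a perfect wiring on $n_0$ sites, and treat $n_0$ channel uses as one letter. Its input $U$ consists of $V^{n_0}$ and a shift in $\mathcal A$ for every edge. The encoder uses the labels of the wiring. On each edge it draws one port uniformly and sets the other to that word plus the shift.

**Masking at receiver 1.** Fix $U$ and the modes. A parity of the bits of $(O^{n_0},C^{n_0})$ applies a linear functional to each port. The parity is constant if it contains no fresh noise and applies the same functional to both ends of every edge. Otherwise it is uniform.

Since $L$ is odd, each functional on $\mathcal A$ equals $\chi_J$ for exactly one odd set $J$, and also for its complement. Call $|J|$ the weight of the functional. Bit modes give weight 1, and test modes give the weights $d(\nu,j)<c$.

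A nonzero main-mode functional is represented by an even subset of $\{1,\dots,c+1\}$ or of $\{c+1,\dots,L\}$, according to the port name. Its weight is at least $c$. These two families are disjoint, and edges join inverse names. Hence no constant parity contains a main-mode bit.

Suppose a constant parity contains the test bit of a site in a mode $(\nu,j,\cdot,\cdot)$. That site has label $\tau_j$. If $j>0$, its neighbor through port $\beta_j$ must contribute weight $d(\nu,j)$. Equal names are never matched, so this neighbor is in a mode $(\nu,j-1,\cdot,\cdot)$ and uses port $\alpha_j$. The same argument applies towards $j+1$.

Continuing in both directions gives an occurrence of $\nu$, whose sites are distinct because their modes are. This contradicts perfection.

So all constant parities involve only $O^{n_0}$, and $C^{n_0}$ is uniform given $(U,O^{n_0})$. For any code over these letters that ignores the state, it follows that $I(S^n;Y_1^n)=0$.

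**Rate and masking at receiver 2.** Let $U$ be uniform. An edge conveys one bit through $O$ when both ends select it with the same coordinate, which has probability $Lq^2$. It conveys $2c$ bits through $B$ with probability $q'^2$. By (3),
$$\frac{I(U;O^{n_0},\tilde V^{n_0})}{n_0}=1-\lambda+\tfrac p2Lq^2=1+pcq'^2=\frac{I(U;B^{n_0},V^{n_0})}{n_0}.$$
Call this value $R^*$, and note that $R^*>1$.

Random coding gives codes of rate $R^*-\epsilon$ that are decodable from each of these two observations. Every codeword gives $(B^n,V^n)$ the same deficiency $nR^*$. Therefore
$$I(S^n;Y_2^n)=D(B^n,V^n)=nR^*-I(M;B^n,V^n)\le\epsilon n+o(n).$$
Padding to other block lengths adds only $O(1)$ leakage. Letting $\epsilon\to0$ proves the proposition. ∎

## Appendix C: Proof of Proposition 3

Suppose $(1,0,0)\in\mathcal R(\mathcal N_\theta)$ along a sequence $\theta\to0$. We construct wirings whose number of defects per site tends to zero. By Lemma 1, the machine then halts.

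Throughout, constants depend only on the system of rules. The sites are the $n$ channel uses, and $m=pn$ is the number of ports.

### A. From a Code to Two Inequalities

Fix $\theta$, and take codes with rate tending to 1, vanishing error probability and leakages $o(n)$. Put $U=(M,\tilde V^n)$ and $\tilde C=C+S^{(K)}$.

Fano's inequality gives $D(S^n|Y_1^n,M)=o(n)$. Given $Y_1^n$, the vector $C^n$ is a translate of a part of $S^n$. Hence $D(C^n|O^n,U)=o(n)$.

Next we show that $\tilde C^n$ carries no rate. Let $\Omega_i$ consist of $\tilde C^{i-1}$, $O^n$, $U$, the modes and all $K_j$ with $j\ne i$. Then
$$D(C_i+S_i^{(1)}|\Omega_i)\le D(S_i^{(1)}+S_i^{(2)}\mid C_i+S_i^{(2)},\Omega_i),$$
and the same holds with 1 and 2 exchanged. Since $K_i$ is independent of $(\Omega_i,C_i,S_i)$, averaging the two inequalities gives
$$D(\tilde C_i|\Omega_i,K_i)\le D(S_i|Y_1^n,M).$$
Summing over $i$ yields $D(\tilde C^n|O^n,U)=o(n)$. Writing $d_V=D(\tilde V^n|M)$, we obtain
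$$H(M)\le d_V+D(O^n|U)+o(n).$$

Masking at receiver 2 gives $D(B^n,V^n)\le D(B^n,V^n|Y_2^n)=o(n)$. By (1), the chain rule and (2),
$$H(M)+o(n)\ge D(B^n,V^n|M)\ge\frac{d_V}{1-\lambda}+D(B^n|U).$$
Thus $D(O^n|U)-D(B^n|U)\ge\lambda d_V-o(n)$. Also $d_V\ge n(1-pLq)-o(n)$, because $D(O^n|U)\le pLqn$.

For each $\theta$ we can therefore fix $n$ and a law of $(U,X^n)$ such that
$$D(O^n|U)-D(B^n|U)\ge\tfrac12q^2m(1-O(\theta)),\tag{4}$$
$$D(C^n|O^n,U)\le\theta qm.\tag{5}$$
From now on, $o(\cdot)$ refers to $\theta\to0$.

### B. A Single Port

For $A\sim Q$ on $\mathcal A$, and either projection $\Pi$, define
$$\phi=\sum_kD(A_k)-D(A),\qquad\psi=\frac{D(\Pi(A))}c,\qquad\sigma=\psi-\phi.$$

**Lemma 2.** Let $x=\max_aQ(a)$. If $x\ge1/2$, then $h(x)\le8\sigma$. If $x\le1/2$, then $\psi\le6\sigma$. In particular, $\sigma\ge0$.

*Proof.* We have $\phi=1-[\sum_kH(A_k)-H(A)]$. A nonzero functional $\chi=\chi_J$ is determined both by the coordinates in $J$ and by those outside $J$. The bracket is therefore at least $H(\chi(A))$. Using $1-h((1+z)/2)\le z^2$,
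$$\phi\le D(\chi(A))\le\bigl(\mathbb E(-1)^{\chi(A)}\bigr)^2.\tag{6}$$

Suppose $u=1-x\le1/2$. By averaging over $\chi$, some nonzero $\chi$ differs from its value at the most likely word with probability in $[u/2,u]$. So $\phi\le1-h(u/2)$. Fano's inequality gives $\psi\ge1-u-h(u)/c$. Concavity gives $h(u/2)\ge1.6u$ and $h(u/2)\ge h(u)/2$. Hence
$$\sigma\ge(3/16-1/c)h(u)\ge h(u)/8.$$

Suppose $x\le1/2$. Averaging (6) and using Parseval's identity gives $\phi\le\sum_aQ(a)^2\le1/2$. This suffices if $\psi\ge0.6$.

If $\psi<0.6$, Fano's inequality bounds every atom of $\Pi(A)$ by $2/3$. Its density $r$ with respect to the uniform law is then at most $r_0=\frac23\,2^c$. The function $(r\ln r-r+1)/(r-1)^2$ is decreasing. Therefore, with expectation under the uniform law,
$$\psi\,c\ln2\ge\frac{\ln r_0-1}{r_0}\,\mathbb E(r-1)^2.$$
Averaging (6) over the nonzero functionals of $\Pi(A)$ gives $\phi\le\mathbb E(r-1)^2/(2^c-1)$. For $c\ge16$, these two bounds imply $\phi\le5\psi/6$. ∎

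Put $v_a(Q)=(2Q(a)-1)^+$ and $\gamma(Q)=\|v(Q)\|^2$. At most one $v_a$ is nonzero. A *guess from $Q$* is a variable $Z$, drawn independently of $A\sim Q$, that equals $a$ with probability $\sin^2(\pi v_a/2)$ and equals "?" otherwise. Lemma 2 gives
$$\gamma=\psi+O(\sigma),\qquad\mathbb P(Z\ne{?})=\psi+O(\sigma),\qquad\mathbb P(Z\notin\{A,?\})=O(\sigma).\tag{7}$$
The vector of square roots of the probabilities of $Z$ is a Lipschitz function of $v$.

Finally, a random law $Q$ with mean $\bar Q$ satisfies
$$\mathbb E\gamma(Q)-\gamma(\bar Q)\ge\mathbb E\|v(Q)-v(\bar Q)\|^2.\tag{8}$$
This follows from $(z^+)^2-(z_0^+)^2-2z_0^+(z-z_0)\ge(z^+-z_0^+)^2$.

### C. Interpolation

For $0\le y\le q$ and $0\le b\le q'$, observe the sites independently as follows. At each site, reveal a single bit (probability $y$ for each bit), or a single whole port (probability $b$ for each port), or nothing. Let $W$ consist of $U$, this pattern and the revealed values. Let $F(y,b)$ be the deficiency of the values given $U$ and the pattern. Then
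$$F(q,0)=D(O^n|U),\qquad F(0,q')=D(B^n|U).$$

For a port $e$, write $A_e$ for its word and $C_e$ for its projection. Let $W_{-e}$ omit the site of $e$, and let $Q_e$ be the law of $A_e$ given $W_{-e}$. Define
$$G=\sum_eD(A_e|W_{-e}),\quad\Psi=\sum_e\mathbb E\psi(Q_e),\quad\Sigma=\sum_e\mathbb E\sigma(Q_e),\quad\Gamma=\sum_e\mathbb E\gamma(Q_e).$$
These quantities and $F$ are affine in the observation probabilities of each site. Differentiating gives
$$\partial_bF=G,\qquad\partial_yF=\Psi-\Sigma+G,\qquad\partial_bG=\sum_{e,f}I(A_e;A_f|W_{-e,-f}),\tag{9}$$
where the last sum is over ports at different sites. By convexity, $G$ and $\Gamma$ are nondecreasing in $y$ and $b$.

**A counting bound.** Independently mark, with probability $\mu$, each site that has no single-bit observation. Define:

* $C_*$, the list of $C_e$ at marked unobserved sites;
* $B_*$, the list of wholly observed words;
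* $\Omega$, consisting of $U$, the pattern, the marks, the single-bit observations, and $C_f$ for the wholly observed ports $f$ at marked sites.

Since $y\le q$, we can couple the pattern and marks with $\Theta_1^n$ so that marked sites are in main mode and revealed single bits appear in $O^n$. Thus (5) gives the first bound below. The second holds because a word has at most $c$ bits of entropy given its projection.
$$D(C_*|\Omega)\le\theta qm,\qquad H(B_*|\Omega)\le cbm+O(\theta qm).\tag{10}$$
Superadditivity gives $D(C_*|\Omega,B_*)\ge(1-O(\theta))c\Psi$. By (1),
$$\Psi\le bm+O(\theta qm).\tag{11}$$

**Choice of observation rates.** Use coordinates $y=q(1-t)$ and $b=q'(t-s)$. Put $\epsilon=\sqrt\theta$ and
$$\Lambda=|bm-\Psi|+\Sigma+\theta G.$$
By (9) and (11),
$$-\partial_tF=q(\Psi-\Sigma-\theta G)=q\bigl(bm-\Lambda+O(\theta qm)\bigr).\tag{12}$$
Integrating at $s=0$ and using (4), we get
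$$\int_0^1\Lambda(t,0)\,dt=O(\theta qm).$$

In particular, $G(t_j,0)=O(qm)$ for some $t_1\in[\frac15,\frac25]$ and $t_2\in[\frac35,\frac45]$. Monotonicity of $G$ gives $F(t_j,s)=F(t_j,0)+O(\epsilon q^2m)$ for $0\le s\le2\epsilon$. Integrating (12) between $t_1$ and $t_2$, and then applying (7), yields
$$\int_{t_1}^{t_2}\Lambda(t,s)\,dt=O(\epsilon qm),\qquad\int_{t_1}^{t_2}|\Gamma(t,s)-bm|\,dt=O(\epsilon qm).$$

Now average over $[t_1,t_2]\times[\epsilon,2\epsilon]$. Integrating first in $s$ shows that $\partial_b\Gamma$ has average $O(m)$ and $\partial_bG$ has average $O(m/\epsilon)$. The average of $\Lambda(t-s,0)$ is $O(\theta qm)$. All these quantities are nonnegative, so Markov's inequality gives a point $(t,s)$ where
$$\Lambda=O(\epsilon qm),\qquad\partial_b\Gamma=O(m),\qquad\partial_bG=O(m/\epsilon),\tag{13}$$
$$\Sigma^+=O(\theta qm),\qquad G\le G^+=O(qm).\tag{14}$$
The superscript $+$ refers to the point $(t-s,0)$.

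Fix these two points, with observations $W$ and $W^+$. They have the same $b$, which is of order $q$. We generate $W^+$ from $W$ by giving each unobserved site a new single-bit observation, with probability between $\epsilon q$ and $O(\epsilon q)$ for each bit.

### D. Almost Every Port Has a Partner

Given $W$, draw independent guesses $Z_e$ from $Q_e$ for all ports at unobserved sites. Call this list $Z$. By (7) and (13), the expected number of guesses other than "?" is $(1+o(1))bm$. The expected number of wrong ones is $o(bm)$.

Superadditivity, Fano's inequality and concavity of $h$ give
$$D(C_*|\Omega,Z)\ge(c-o(1))bm.$$
Since $C_*-(\Omega,B_*)-Z$ is a Markov chain, (10) gives
$$I(B_*;Z|\Omega)\ge I(C_*;Z|\Omega)\ge(c-o(1))bm.$$
Hence $H(B_*|\Omega,Z)=o(bm)$.

The entropy of a list is at least the sum of the entropies of its entries, each conditioned on all the others. Therefore
$$\sum_fH(A_f|W_{-f},C_f,Z^f)=o(m),\tag{15}$$
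where $Z^f$ denotes $Z$ drawn on the event that $f$ is wholly observed.

Choose $f$ uniformly and condition on $W_{-f}$. Fix distinct words $a,a'$ with the same projection at $f$. For ports $e$ at the other unobserved sites, let $Q_e^a$ be the law of $A_e$ given also $A_f=a$. The following statements hold in probability over $(f,W_{-f})$.

1. The law of $A_f$ tends to uniform, by (14).
2. The laws of $Z^f$ given $a$ and given $a'$ have total variation distance tending to 1, by (15) and statement 1.
3. The sum $\sum_e\|v(Q_e^a)-v(Q_e^{a'})\|^2$ is bounded. Indeed, $\partial_b\Gamma$ is the sum over $e,f$ of the expected increases in $\gamma$ caused by revealing $A_f$. Now apply (8), (13) and statement 1.

Let $\kappa_e=\sum_z\sqrt{\mathbb P(Z_e=z|a)\,\mathbb P(Z_e=z|a')}$. The guesses are conditionally independent, so statement 2 gives $\prod_e\kappa_e\to0$. Statement 3 and the Lipschitz property bound $\sum_e(1-\kappa_e)$. Since
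$$\prod_e\kappa_e\ge\exp\Bigl(-\frac{\sum_e(1-\kappa_e)}{\min_e\kappa_e}\Bigr),$$
we conclude that $\min_e\kappa_e\to0$ in probability.

Call a minimizing port $e=e(f)$ the *partner* of $f$. One of its two guesses equals "?" with probability $o(1)$. After exchanging $a,a'$ if necessary, there is thus a word $a^*$ with
$$Q_e^a(a^*)=1-o(1),\qquad Q_e^{a'}(a^*)\le\tfrac12+o(1).\tag{16}$$

The site of $f$ is unobserved with probability $1-o(1)$. Hence $W$ determines a set $\mathcal F$, of expected size $(1-o(1))m$, of ports at unobserved sites that are nearly uniform and satisfy (16).

### E. Partners Are Almost Equal

We first show that partners are usually nearly uniform too. Given $W$, put $\xi_f=1\{A_f=a\}-1\{A_f=a'\}$. By (16), its covariance with $1\{A_{e(f)}=a^*\}$ is at least a constant $\kappa>0$.

If $k$ ports of $\mathcal F$ share the same $(e,a^*)$, two applications of Cauchy–Schwarz give
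$$\kappa^2k^2\le\operatorname{Var}\Bigl(\sum_f\xi_f\Bigr)\le k\Bigl(\sum_{f,f'}\operatorname{Cov}(\xi_f,\xi_{f'})^2\Bigr)^{1/2}.$$
Summed over all such groups, pairs within a site contribute $O(m)$ to the squared covariances. By Pinsker's inequality and (9), the other pairs contribute $O(\partial_bG)$ in expectation. So, if $k_e$ ports have partner $e$,
$$\mathbb E\sum_ek_e^2=O(m/\epsilon).$$

Call $e$ *exceptional* if the deficiency of $Q_e^+$ has conditional mean greater than $\sqrt q$ given $W$. By (14), the expected number of exceptional ports is $O(\sqrt q\,m)$. By Cauchy–Schwarz, the expected number of ports with an exceptional partner is $O(q^{1/4}\epsilon^{-1/2}m)=o(m)$.

For $f\in\mathcal F$ and $e=e(f)$, let $W'$ consist of $W$ and the new observations at all sites except these two. Each bit $A_{e,k}$ is newly observed with probability at least $\epsilon q$. Thus
$$\Sigma^+\ge\epsilon q\;\mathbb E\sum_{f\in\mathcal F}\sum_k\sigma\bigl(P_{A_f|W',A_{e,k}}\bigr).$$
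By (14), the expectation on the right is $o(m)$.

Consequently, for a random $f$, the law of $(A,A')=(A_f,A_e)$ given $W'$ satisfies the following conditions, up to errors that tend to zero in probability:

* both marginals are uniform;
* $\mathbb P(A=a,A'\ne a^*)=0$;
* for every $k$, $\sigma$ vanishes on both conditional laws of $A$ given $A'_k$.

**Lemma 3.** If these conditions hold exactly, then $A'$ is obtained from $A$ by a fixed coordinate permutation and a fixed shift.

*Proof.* Fix $k$. Put $u(A)=\mathbb E[(-1)^{A'_k}|A]$ and $u_j=\mathbb E[u(A)(-1)^{A_j}]$. The second condition gives $|u(a)|=1$.

Since $\psi\ge0$, the third condition gives $\sum_jI(A_j;A'_k)\ge I(A;A'_k)$. Equivalently,
$$\sum_j\eta(u_j)\ge\mathbb E\eta(u),\qquad\eta(z)=1-h\Bigl(\frac{1+z}2\Bigr).$$
The power series of $\eta$ consists of the terms $z^{2l}$, $l\ge1$, with positive coefficients. By the inequalities of Jensen and Bessel,
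$$\mathbb Eu^{2l}\ge(\mathbb Eu^2)^l\ge\Bigl(\sum_ju_j^2\Bigr)^l\ge\sum_ju_j^{2l}.$$
Equality must therefore hold throughout for $l=2$. Then $u^2$ is constant, hence equal to 1, and $u=\pm(-1)^{A_j}$ for one $j$. Different $k$ give different $j$, because the bits of $A'$ are pairwise independent. ∎

Call two ports at different sites *twins* under a law if they satisfy such a fixed relation with probability at least $1-\delta$.

The set of laws on $\mathcal A^2$ is compact. So Lemma 3 gives some $\delta=o(1)$ for which a random $f$ and its partner are twins given $W'$, with probability $1-o(1)$. Both sites remain unobserved in $W^+$ with probability $1-o(1)$. Hence an expected $(1-o(1))m$ ports have a twin given $W^+$.

### F. Extracting a Wiring

Generate $C^n$ with modes independent of $W^+$. Given the pattern, the values revealed in $W^+$ have entropy $O(qm)$. By (1) and (5), $D(C^n|W^+)=O(qm)$.

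We can therefore fix a value of $W^+$ under which $(1-o(1))m$ ports have twins and
$$D(C^n)=O(qm).\tag{17}$$
All remaining probabilities refer to this conditional law.

**The matching.** Consider the graph of twins without its isolated ports. A minimal edge cover partitions it into stars with at least two ports each.

Any three ports in one star have joint entropy at most $2c+o(1)$, since the center nearly determines them. Their projections thus have deficiency at least $c-o(1)$. These projections all appear in $C^n$ with probability at least $\mu^3$.

By (17) and superadditivity, there are only $O(qm)$ disjoint triples of this kind. So the stars with exactly two ports form a matching that covers $(1-o(1))m$ ports.

**The labels.** Label the sites by $T^n$. Consider a rule $\nu$ and a path in the matching with distinct sites and the port names of $\nu$. Let $z$ be the probability that its labels also agree with $\nu$.

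On edge $j$, choose a set of $d(\nu,j)$ coordinates at one end and its image under the twin permutation at the other. The sites are in the corresponding test modes with probability at least a constant times $\theta^{\rho+1}$.

In these modes, add the test bits. If a label disagrees, the sum contains fresh noise and is uniform. If all labels agree and all twin relations hold, the sum is a fixed constant. Its bias is therefore at least $z-2\rho\delta$. By Pinsker's inequality, the part of $C^n$ at these sites has deficiency at least a constant times
$$\theta^{\rho+1}\bigl((z-2\rho\delta)^+\bigr)^2.$$

Each site belongs to $O(1)$ pairs of a rule and a path. These pairs split into $O(1)$ families of site-disjoint paths. Applying superadditivity to each family and using (17),
$$\sum\bigl((z-2\rho\delta)^+\bigr)^2=O\bigl(qm/\theta^{\rho+1}\bigr)=O(\theta m).$$
The sum has $O(m)$ terms, so $\sum z=o(m)$. This is the expected number of occurrences of rules.

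Some value of $T^n$ therefore gives a wiring with $o(n)$ defects. By Lemma 1 the machine halts, which proves Proposition 3. ∎
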